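# On the Cost of Replacing Stable Models by Supported Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marek and Remmel proved that a single DATALOG$^\neg$ program, supplied with a suitable extensional database, solves all NP search problems under the stable and the supported semantics alike. We determine what it costs to use the supported semantics. Call a translation of programs *local* if the presence of each output clause is guaranteed by the input clauses that mention a bounded number of atoms. We prove that every local translation from the stable semantics to the supported semantics, or to SAT, uses $\Omega(N\log N)$ atoms on some program with $N$ atoms and $N$ clauses, each with at most two body literals. The bound needs no complexity assumption, and it holds even if only the existence of a model has to be preserved. It is attained by a uniform version of Janhunen's level numbering. We also show that, on ordered databases with unrestricted input arity, the two semantics interleave strictly by intensional arity: $\mathrm{SuLP}_r\subsetneq\mathrm{SLP}_r\subsetneq\mathrm{SuLP}_{r+1}$ for all $r\ge1$. Both separations survive arbitrary built-in relations.

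## 1 Introduction

Marek and Remmel (2003) constructed a program $P_{Trg}$ whose stable models, over a database describing a Turing machine, a time bound and an input, correspond one-to-one to the accepting computations. They also showed that every supported model of this program is stable. Hence Stable Logic Programming (SLP) and Supported Logic Programming (SuLP) solve the same search problems uniformly. In other words, recursion through positive atoms is dispensable, provided that one accepts a polynomial overhead.

We ask how small this overhead can be made. One uniform program can interpret short propositional clauses under the stable semantics with no overhead at all. Can a uniform program do the same, up to a constant factor, under the supported semantics? Can a program always be replaced by a supported one of the same arity? We answer both questions negatively, the first for databases obtained locally from the instance, as those of Marek and Remmel are.

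Upper bounds are well understood. Ben-Eliyahu and Dechter (1994) removed positive recursion by guessing the order in which atoms are derived. Janhunen (2006) used binary counters to obtain a one-to-one translation that increases the length of a program by a logarithmic factor. For programs with variables, the ordered completion of Asuncion et al. (2012) doubles the arity. Zhang and Zhang (2017) preserve arities greater than one, but they use auxiliary function symbols.

The known lower bounds leave open whether the logarithmic factor is needed. Niemelä (1999) and Janhunen (2006) exclude translations that are modular in a strict sense, which the counter translation is not. Lifschitz and Razborov (2006) exclude polynomial translations without new atoms, assuming $\mathrm P\not\subseteq\mathrm{NC}^1/\mathrm{poly}$. Hecher (2022) shows, under the Exponential Time Hypothesis, that treewidth must grow by a logarithmic factor. Göös and Suomela (2016) prove logarithmic lower bounds on certificates for acyclicity, but their verifier sees only one neighborhood of the graph at a time. A clause of a uniform program may combine arbitrarily distant parts of the database. As to arity, Schwentick's (1996) theorem on connectivity separates the two semantics for monadic programs with a built-in order, and Ajtai's (1983) theorem separates $\mathrm{SuLP}_r$ from $\mathrm{SuLP}_{r+1}$.

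Our main result, Theorem 1, says that local translations need $\Omega(N\log N)$ atoms. The translation need not be computable, and it may produce any number of clauses of any length. It may also be told the strongly connected components of the input program. We know of no earlier unconditional superlinear bound for translations that may introduce and share new atoms freely. Theorem 2 gives the strict interleaving by arity. Its main new part is that $\mathrm{SuLP}_r\ne\mathrm{SLP}_r$ at every arity and with arbitrary built-in relations.

The proof rests on the fact that a Horn program with $O(m)$ clauses can test whether a product of constantly many permutations of $m$ points is the identity. We distribute the permutations among several parties so that each clause of the translation is visible to one of them, as Håstad and Goldmann (1991) did for gates of bounded fan-in. We then need an $\Omega(m\log m)$ communication bound in the number-on-forehead model.

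Gowers and Viola (2019) and Derksen et al. (2024) proved such bounds for interleaved products, of order $\log|G|$ per factor, in groups such as $SL(2,q)$. Those groups are too small, relative to the sets on which they act, for our purpose. Their bounds for alternating groups are much weaker, because these groups have small representations. We follow their use of the box inequality, but test against a single large character and use a recursive order of interleaving. Lemma 3 is the estimate that makes this work.

## 2 Technical preliminaries

Logarithms are to base 2. A propositional program $P$ is a finite collection of clauses
$$a\leftarrow b_1,\dots,b_p,\neg c_1,\dots,\neg c_q,$$
and $at(P)$ is the set of atoms occurring in it. A clause is *applicable* in a set $M$ of atoms if its body is true in $M$.

The set $M$ is a *model* if it contains the head of every applicable clause. It is a *supported model* if it is exactly the set of these heads. It is a *stable model* if it is the least model of the Gelfond–Lifschitz reduct $GL(P,M)$. As in Marek and Remmel's program, the atom $A$ is reserved for constraints $A\leftarrow \mathit{body},\neg A$. Under both semantics such a clause discards the models in which $\mathit{body}$ is true.

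The following lemma is due, in essence, to Fages (1994) and Janhunen (2006).

**Lemma 1.** *Let $M$ be a model of $P$. Consider the following conditions on a function $lev:M\to\{0,1,\dots\}$.*

- *(L1) Each $a\in M$ is the head of an applicable clause all of whose positive body atoms $b$ satisfy $lev(b)<lev(a)$.*
- *(L2) If $lev(a)>0$, there is no applicable clause with head $a$ all of whose positive body atoms $b$ satisfy $lev(b)+1<lev(a)$.*

*Then $M$ is stable if and only if some function satisfies (L1). In that case exactly one function satisfies both conditions, and its values are less than $|M|$.*

Proof: Let $s(a)$ be the round, counted from 0, in which $a$ is first derived from $GL(P,M)$. All derived atoms lie in $M$. Under (L1), induction on $lev(a)$ shows that each $a\in M$ is derived, with $s(a)\le lev(a)$. Thus $M$ is stable. Conversely, if $M$ is stable, then $s$ satisfies both conditions and $s<|M|$.

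Now let $lev$ satisfy both conditions. We show $lev(a)=s(a)$ by induction on $s(a)$. The positive body atoms of the clause that first derives $a$ satisfy $lev(b)=s(b)<s(a)$. So $lev(a)>s(a)$ would violate (L2). □

Let $Q$ be a DATALOG$^\neg$ program and $D$ a database for its extensional predicates. These predicates do not occur in heads, and they may be negated. We obtain $gr(Q,D)$ by instantiating $Q$ over the universe of $D$, discarding the instances with a false extensional literal, and deleting the extensional literals from the others. The stable (supported) models of $Q$ over $D$ are those of $gr(Q,D)$.

Next we define locality. Let $\mathcal P_N$ be the set of lists $P=(C_1,\dots,C_N)$ of clauses over the atoms $1,\dots,N$, each with at most two body literals. For an atom $a$, put
$$P|a=\{(i,C_i): a\text{ occurs in }C_i\}.$$
A statement about programs is *$w$-certified at $P$* if there is a set $W$ of at most $w$ atoms such that the statement holds for every $P'\in\mathcal P_N$ with $P'|a=P|a$ for all $a\in W$.

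A *translation* $\tau$ assigns a finite propositional program to each $P\in\mathcal P_N$. It is *$w$-local* if, whenever $C\in\tau(P)$, the statement "$C$ belongs to the translation" is $w$-certified at $P$.

A database transformation $edb$, defined on all the $\mathcal P_N$, is *local* if its universe depends only on $N$ and, for some constant $b$, every ground literal true in $edb(P)$ is $b$-certified at $P$. For example, the database may contain:

- the facts "clause $i$ has head $a$" or "clause $C$ occurs in $P$";
- the symbols of a fixed-width encoding of $P$;
- arbitrary facts that depend only on $N$.

In particular, Marek and Remmel's $edb_{M,p,\sigma}$ is local when $\sigma$ is such an encoding. If $edb$ is local and each clause of $Q$ has at most $h$ extensional literals, then $P\mapsto gr(Q,edb(P))$ is $bh$-local.

An *ordered database* has universe $\{0,\dots,n-1\}$ with $n\ge2$, some input relations, and the built-in relations $=,<,succ,min,max$. The *arity* of $Q$ is the largest arity of its intensional predicates. A set of ordered databases is in $\mathrm{SLP}_r$ if it consists of those $D$ over which some fixed program of arity at most $r$ has a stable model. The class $\mathrm{SuLP}_r$ is defined in the same way with supported models. By *arbitrary built-in relations* we mean finitely many further relations, of any arities, that depend only on $n$.

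Finally, we recall some standard tools (Serre 1977). All representations are complex and unitary, and $\|\cdot\|$ is the operator norm. If $\rho$ is an irreducible representation of dimension $e>1$ and $g$ is a uniform group element, then $\mathbb E\rho(g)=0$. In any dimension $e$, each matrix entry of $\rho(g)$ in an orthonormal basis has mean square modulus $1/e$. The squares of the dimensions of the irreducible representations sum to the order of the group. The group $S_m$ has at most $2^m$ conjugacy classes, and its characters are real.

We also use the *box inequality* (Babai et al. 1992; see Viola and Wigderson 2008). Let $X=X_1\times\dots\times X_k$ be finite. A *cylinder product* is a function $\varphi=\varphi_1\cdots\varphi_k$, where $\varphi_j:X\to[-1,1]$ does not depend on the coordinate $x_j$. For every such $\varphi$ and every real function $f$,
$$|\mathbb E_x\,\varphi(x)f(x)|^{2^k}\le \mathbb E_{x^0,x^1}\prod_{\omega\in\{0,1\}^k}f(x^\omega).\tag{1}$$
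Here $x^0,x^1$ are independent and uniform, and $x^\omega=(x_1^{\omega_1},\dots,x_k^{\omega_k})$.

## 3 Coding of permutation products and level numberings by logic programs

We first describe the programs that are hard to translate. Permutations of $\{0,\dots,m-1\}$ act on the right. For $x=(g_1,\dots,g_\ell)\in S_m^\ell$, put $\pi(x)=g_1\cdots g_\ell$. The program $P_x$ has the atom $A$, the atoms $a_{i,v}$ for $0\le i\le\ell$ and $0\le v<m$, and the following clauses.

- (H1) $a_{0,0}\leftarrow$
- (H2) $a_{i,vg_i}\leftarrow a_{i-1,v}$, for $1\le i\le \ell$ and all $v$
- (H3) $a_{0,(v+1)\bmod m}\leftarrow a_{0,v},\,a_{\ell,v}$, for all $v$
- (H4) $A\leftarrow\neg a_{0,m-1},\neg A$

The position of a clause in the list depends only on its type and on $i$ and $v$. There are $(\ell+1)m+2$ clauses. By repeating (H1), we regard $P_x$ as a member of $\mathcal P_N$ for any $N$ at least this large.

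**Lemma 2.** *The program $P_x$ has a stable model if and only if $\pi(x)=1$. For each atom $a$, the set $P_x|a$ depends on at most two of the $g_i$. The strongly connected components of the positive dependency graph do not depend on $x$.*

Proof: There is a stable model exactly when (H1)–(H3) derive $a_{0,m-1}$. Call the set of atoms $a_{i,vg_1\cdots g_i}$, $0\le i\le\ell$, the *track* of $v$. If $\pi(x)=1$, then the track of $v$ ends in $a_{\ell,v}$, so all tracks are derived in turn.

Otherwise let $v$ be the least point moved by $\pi(x)$. Then $v<v\pi(x)\le m-1$. The union of the tracks of $0,\dots,v$ contains neither $a_{\ell,v}$ nor any $a_{0,u}$ with $u>v$. Hence it is closed under (H1)–(H3), and it omits $a_{0,m-1}$.

The clauses mentioning $a_{i,v}$ depend only on $g_i$ and $g_{i+1}$. Finally, the atoms $a_{0,v}$ lie on a cycle, and every track leaves this cycle and returns to it through (H3). So the atoms $a_{i,v}$ form one component. □

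We now describe a uniform program $P_{Lev}$ that implements Janhunen's method. Let $L=\lceil\log N\rceil$. The database of $P\in\mathcal P_N$ has the facts $head(I,H)$, $pos(I,B)$ and $neg(I,B)$ describing the $I$-th clause, together with the numbers up to $L+1$ and their successor relation. The variable $X$ ranges over atoms, $E$ over $\{0,1\}$, and $J$ over $0,\dots,L$. We omit the extensional literals that enforce these ranges. The atom $val(X,E,J)$ will mean that bit $J$ of $lev(X)+E$ is 1.

**Group 1.** These clauses guess a set of atoms and a level for each member. In (1.2) we require $J<L$.

- (1.1) $in(X)\leftarrow\neg out(X)$, and $out(X)\leftarrow\neg in(X)$
- (1.2) $val(X,0,J)\leftarrow in(X),\neg zero(X,J)$, and $zero(X,J)\leftarrow\neg val(X,0,J)$

**Group 2.** These clauses add 1 to each level.

- (2.1) $carry(X,0)\leftarrow$, and $carry(X,J+1)\leftarrow carry(X,J),val(X,0,J)$
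- (2.2) $val(X,1,J)\leftarrow val(X,0,J),\neg carry(X,J)$
- (2.3) $val(X,1,J)\leftarrow\neg val(X,0,J),carry(X,J)$

**Group 3.** These clauses compare levels, starting from the lowest bit. Each body also contains $head(I,H),pos(I,B)$.

- (3.1) $lt(I,B,E,J+1)\leftarrow\neg val(B,E,J),val(H,0,J)$
- (3.2) $lt(I,B,E,J+1)\leftarrow lt(I,B,E,J),\neg val(B,E,J)$
- (3.3) $lt(I,B,E,J+1)\leftarrow lt(I,B,E,J),val(H,0,J)$

**Group 4.** These clauses evaluate the bodies of $P$.

- (4.1) $\mathit{off}(I)\leftarrow pos(I,B),\neg in(B)$, and $\mathit{off}(I)\leftarrow neg(I,B),in(B)$
- (4.2) $late(I,E)\leftarrow pos(I,B),\neg lt(I,B,E,L+1)$
- (4.3) $ok(H)\leftarrow head(I,H),\neg \mathit{off}(I),\neg late(I,0)$
- (4.4) $nonzero(X)\leftarrow val(X,0,J)$

**Group 5.** These are the constraints.

- (5.1) $A\leftarrow head(I,H),\neg \mathit{off}(I),\neg in(H),\neg A$
- (5.2) $A\leftarrow in(X),\neg ok(X),\neg A$
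- (5.3) $A\leftarrow head(I,H),\neg \mathit{off}(I),nonzero(H),\neg late(I,1),\neg A$

## 4 Main results

We begin with the upper bound.

**Proposition 1.** *The database transformation for $P_{Lev}$ is local. For $P\in\mathcal P_N$, the program $gr(P_{Lev},edb(P))$ has size $O(N\log N)$, and its supported models correspond one-to-one to the stable models of $P$.*

Proof: Each literal of the database depends only on $N$ and on at most one clause. Each clause of $P_{Lev}$ has $O(NL)$ surviving instances.

The supported models of Group 1 correspond to the pairs consisting of a set $M$ and a function $lev:M\to\{0,\dots,2^L-1\}$. Groups 2–4 are acyclic definitions, so they extend each pair uniquely. In the extension, $lt(I,B,E,L+1)$ holds exactly when $lev(B)+E<lev(H)$, where atoms outside $M$ have level 0. Constraint (5.1) says that $M$ is a model of $P$. Constraints (5.2) and (5.3) say (L1) and (L2). Now apply Lemma 1. □

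For the lower bound we distribute the factors of $\pi(x)$ among $k$ parties. Define words over $\{1,\dots,k\}$ by
$$z_1=1,\qquad z_{j+1}=z_j\,(j{+}1)\,z_j.$$
Thus $z_3=1213121$, and $z_k$ has length $2^k-1$. We write $z_k(p)$ for its $p$-th letter.

**Lemma 3.** *Let $G$ be a finite group with $\kappa$ conjugacy classes. For each position $p$ of $z_k$, choose $g_p^0,g_p^1\in G$ uniformly and independently. For $\omega\in\{0,1\}^k$, put*
$$F^\omega=\prod_{p=1}^{2^k-1} g_p^{\,\omega_{z_k(p)}}.$$
*Let $\rho_\omega$, for $\omega\in\{0,1\}^k$, be irreducible representations, at least one of which has dimension at least $d$, where $d>1$ is real. Then*
$$\Big\|\mathbb E\bigotimes_\omega\rho_\omega(F^\omega)\Big\|\le\delta_k(d):=(2^k-1)\,\kappa\,d^{-8^{-k}}.$$

Proof: We use induction on $k$. For $k=1$ the operator is $\mathbb E\rho_0(g_1^0)\otimes\mathbb E\rho_1(g_1^1)=0$.

For the step to $k+1$, write $\omega=(\eta,b)$ with $\eta\in\{0,1\}^k$. Then $F^{(\eta,b)}=F^\eta y^b\tilde F^\eta$. Here $(F^\eta)_\eta$ and $(\tilde F^\eta)_\eta$ are copies of the family for $z_k$, the elements $y^0,y^1$ are uniform, and these four objects are independent. Hence the operator to be estimated is $\Psi\Theta\Psi$, where
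$$\Psi=\mathbb E\bigotimes_\eta\big(\rho_{\eta0}(F^\eta)\otimes\rho_{\eta1}(F^\eta)\big),\qquad
\Theta=\mathbb E\bigotimes_\eta\big(\rho_{\eta0}(y^0)\otimes\rho_{\eta1}(y^1)\big).$$
Both operators have norm at most 1.

Choose $\eta^*$ so that one of $\rho=\rho_{\eta^*0}$ and $\rho'=\rho_{\eta^*1}$ has dimension at least $d$. Let $e$ and $e'$ be their dimensions. Let $\Pi$ be the orthogonal projection onto the sum of those irreducible constituents of the $G$-representation $\rho\otimes\rho'$ that have dimension less than $d^{1/8}$. Let $\hat\Pi$ be $\Pi$ tensored with the identity on the remaining factors.

Decompose each $\rho_{\eta0}\otimes\rho_{\eta1}$ into an orthogonal sum of irreducibles. This makes $\Psi$ block diagonal, and each block is an operator of the kind considered for $z_k$. The projection $\hat\Pi$ selects some of these blocks, so it commutes with $\Psi$. In every other block, the representation at $\eta^*$ has dimension at least $d^{1/8}$. By induction, $\|\Psi(I-\hat\Pi)\|\le\delta_k(d^{1/8})$. Since
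$$\Psi\Theta\Psi=\Psi(I-\hat\Pi)\Theta\Psi+\Psi\hat\Pi\Theta(I-\hat\Pi)\Psi+\Psi\hat\Pi\Theta\hat\Pi\Psi,$$
we obtain
$$\|\Psi\Theta\Psi\|\le2\delta_k(d^{1/8})+\|\hat\Pi\Theta\hat\Pi\|.\tag{2}$$

Next we bound the rank $q$ of $\Pi$. Suppose that an irreducible $\sigma$ has multiplicity $\mu$ in $\rho\otimes\rho'$. Then $\rho$ has multiplicity $\mu$ in $\sigma\otimes\overline{\rho'}$, so $\mu e\le e'\dim\sigma$. Symmetrically, $\mu e'\le e\dim\sigma$. Hence $\mu\le\dim\sigma$, and summing over the small constituents gives $q\le\kappa d^{1/4}$.

The map $(y^0,y^1)\mapsto\rho(y^0)\otimes\rho'(y^1)$ is an irreducible representation of $G\times G$ of dimension $ee'\ge d$. Its compression by $\Pi$ has $q^2$ entries, each of mean square modulus $1/(ee')$. The remaining tensor factors in $\Theta$ are unitary for each $(y^0,y^1)$. Bounding the operator norm by the Hilbert–Schmidt norm, we get
$$\|\hat\Pi\Theta\hat\Pi\|\le\mathbb E\big\|\Pi\big(\rho(y^0)\otimes\rho'(y^1)\big)\Pi\big\|\le \frac{q}{\sqrt{ee'}}\le\kappa d^{-1/4}.$$
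With (2), this gives $\|\Psi\Theta\Psi\|\le2\delta_k(d^{1/8})+\kappa d^{-1/4}\le\delta_{k+1}(d)$. □

For the next two lemmas, fix integers $k,t\ge1$ and $m$ with $\log m\ge8^{k+2}$. Put
$$\ell=t(2^k-1),\qquad \gamma=2^{-4k-2},\qquad X=S_m^\ell.$$
For $x\in X$, let $x_j$ be the tuple of those $g_p$ for which the $p$-th letter of the word $z_k^t$ is $j$. This writes $X$ as $X_1\times\dots\times X_k$.

**Lemma 4.** *Let $\psi$ be a convex combination of cylinder products on $X$. If $\psi(x)=0$ whenever $\pi(x)\ne1$, then $\mathbb E\psi\le(m!)^{-\gamma t}$.*

Proof: Let $\rho$ be an irreducible representation of $S_m$ of the largest dimension $d$, so that $d^2\ge m!/2^m$. Let $\chi$ be its character, and put $f(x)=\chi(\pi(x))/d$. Since $f(x)=1$ when $\pi(x)=1$, we have $\mathbb E\psi=\mathbb E\psi f$.

Let $\Phi=\mathbb E\bigotimes_\omega\rho(F^\omega)$, an operator on a space of dimension $d^{2^k}$. The $t$ copies of $z_k$ involve independent permutations, so
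$$\mathbb E\prod_\omega f(x^\omega)=d^{-2^k}\operatorname{tr}(\Phi^t)\le\|\Phi\|^t.$$
By (1), $\mathbb E\psi f\le\|\Phi\|^{t/2^k}$.

We have $\log m!\ge\frac m2\log m\ge32\cdot8^km$. Hence Lemma 3 gives
$$\log\|\Phi\|\le k+m-\tfrac12 8^{-k}(\log m!-m)\le3m-\tfrac12 8^{-k}\log m!\le-\tfrac14 8^{-k}\log m!.$$
The claim follows. □

Call a family of finite programs $R(x)$, $x\in X$, *covered* if for each $x$ and each $C\in R(x)$ there is a $j$ such that $C\in R(x')$ for all $x'$ that differ from $x$ only in $x_j$. The atoms that occur in $R(x)$ may vary with $x$.

**Lemma 5.** *Let the family $R(x)$ be covered, and suppose that $|at(R(x))|\le K$ whenever $\pi(x)=1$, where $K\ge1$ is an integer.*

- *(a) If $R(x)$ has a supported model exactly when $\pi(x)=1$, then $2kK\ge(\gamma t-1)\log m!$.*
- *(b) If $R(x)$ has a stable model exactly when $\pi(x)=1$, then $(2k+\log K)K\ge(\gamma t-1)\log m!$.*

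Proof: Let $R_j(x)$ be the intersection of the programs $R(x')$ over all $x'$ that differ from $x$ only in $x_j$. Then $R_j(x)$ does not depend on $x_j$, and $R(x)=\bigcup_jR_j(x)$. Let $U$ be the finite set $\bigcup_x at(R(x))$.

(a) A *labeling* $\lambda$ assigns to each $a\in U$ two sets $S(a)\subseteq O(a)\subseteq\{1,\dots,k\}$. There are $3^k\le 2^{2k}$ possible labels. The intention is that $O(a)$ lists the parts $R_j(x)$ in which $a$ occurs, and that $S(a)$ lists those that support it. Put
$$M_\lambda=\{a:S(a)\ne\emptyset\},\qquad E_{ij}(x)=\{a\in at(R_i(x)):j\in O(a)\}.$$
Say that $x$ *fits* $\lambda$ if the following hold.

1. For each $j$, the set $M_\lambda$ is a model of $R_j(x)$.
2. For each $j$, every $a\in at(R_j(x))$ with $j\in S(a)$ is the head of a clause of $R_j(x)$ applicable in $M_\lambda$.
3. $E_{ij}(x)=E_{ji}(x)$ for all $i<j$.

Let $\psi(x)$ be the probability that $x$ fits a uniformly random labeling. We establish three properties of $\psi$.

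*First, $\psi(x)=0$ if $\pi(x)\ne1$.* Suppose that $x$ fits $\lambda$, and put $M=M_\lambda\cap at(R(x))$. By condition 1, $M$ is a model of $R(x)$. Let $a\in M$. Choose $i$ with $a\in at(R_i(x))$, and choose $j\in S(a)$. If $i\ne j$, then $a\in E_{ij}(x)=E_{ji}(x)$. So in either case $a\in at(R_j(x))$, and condition 2 supplies an applicable clause with head $a$. Thus $M$ is a supported model, and $\pi(x)=1$.

*Second, $\psi(x)\ge2^{-2kK}$ if $\pi(x)=1$.* Take a supported model $M$ of $R(x)$. For $a\in at(R(x))$, let $O(a)$ be the set of $j$ with $a\in at(R_j(x))$. Let $S(a)$ be the set of $j$ such that $R_j(x)$ has a clause with head $a$ applicable in $M$.

Every labeling with these values on $at(R(x))$ satisfies $M_\lambda\cap at(R(x))=M$, which gives conditions 1 and 2. Both sides of condition 3 equal $at(R_i(x))\cap at(R_j(x))$. We have prescribed at most $K$ labels, so the bound follows.

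*Third, $\psi$ is a convex combination of cylinder products.* Fix $\lambda$. We use the standard random parity test for equality. For $i<j$ and $a\in U$, choose independent uniform signs $s_{ij}(a)=s_{ji}(a)$. Define $\varphi_j(x)$ to be 0 if condition 1 or 2 fails for $j$, and otherwise put
$$\varphi_j(x)=\prod_{i\ne j}\ \prod_{a\in E_{ji}(x)}s_{ij}(a).$$
This function does not depend on $x_j$. If conditions 1 and 2 hold, then $\prod_j\varphi_j(x)$ is the product of the signs $s_{ij}(a)$ over all $i<j$ and all $a$ in the symmetric difference of $E_{ij}(x)$ and $E_{ji}(x)$. So the average of $\prod_j\varphi_j(x)$ over the signs is 1 if $x$ fits $\lambda$, and 0 otherwise. Averaging over $\lambda$ proves the third property.

Since $\pi(x)=1$ with probability $1/m!$, Lemma 4 now gives
$$2^{-2kK}/m!\le\mathbb E\psi\le(m!)^{-\gamma t},$$
which is (a).

(b) Add to each label a number $lev(a)\in\{0,\dots,K-1\}$. In condition 2, require also that the positive body atoms of the clause have smaller levels than $a$. In the proof of the first property, $M$ is then stable by Lemma 1. In the proof of the second, take the level numbering given by Lemma 1, and define $S(a)$ using only the clauses that meet the new requirement. The proof of the third property is unchanged. There are now at most $2^{2k}K$ labels, and (b) follows. □

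**Theorem 1.** *Let $w\ge1$ and $\log N\ge8^{2w+4}$. Let $\tau$ be a $w$-local translation on $\mathcal P_N$ such that $\tau(P)$ has a supported model if and only if $P$ has a stable model. Then for some $P\in\mathcal P_N$,*
$$|at(\tau(P))|\ge2^{-12w-13}\,N\log N.$$
*This remains true if, in the definition of locality, $P'$ ranges only over the programs whose positive dependency graph has the same strongly connected components as that of $P$.*

Proof: Put
$$k=2w+1,\qquad t=2^{4k+3},\qquad m=\lfloor(N-2)/2^{5k+3}\rfloor.$$
Then $\gamma t=2$ and $\ell+1\le2^{5k+3}$, so every $P_x$ belongs to $\mathcal P_N$. Also $m\ge N/2^{5k+4}$ and $\log m\ge\frac12\log N\ge8^{k+2}$.

Let $R(x)=\tau(P_x)$. A clause $C\in R(x)$ is certified by a set $W$ of at most $w$ atoms. By Lemma 2, the sets $P_x|a$ for $a\in W$ depend on at most $2w<k$ of the permutations. So some $x_j$ contains none of these permutations. Changing $x_j$ preserves the certificate and the components, and hence keeps $C$ in the translation. Thus the family is covered.

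By Lemmas 2 and 5(a), some $R(x)$ has at least
$$\frac{\log m!}{2k}\ge\frac{m\log m}{4k}\ge\frac{N\log N}{k\,2^{5k+7}}\ge\frac{N\log N}{2^{12w+13}}$$
atoms. □

**Corollary 1.** *For fixed $w$, every $w$-local translation of $\mathcal P_N$ into CNF formulas that are satisfiable exactly when the program has a stable model uses $\Omega(N\log N)$ variables in the worst case.*

Proof: Add $p\leftarrow p$ for each variable $p$ that occurs, and turn each disjunction into a constraint. The supported models of the resulting program are the models of the formula. This preserves locality and adds one atom. □

**Corollary 2.** *Consider a fixed program $Q$ and a local transformation $edb$ such that $Q$ has a supported model over $edb(P)$ exactly when $P\in\mathcal P_N$ has a stable model. The optimal worst-case number of atoms in $gr(Q,edb(P))$ is $\Theta(N\log N)$. If $Q$ is interpreted under the stable semantics instead, then $N$ atoms suffice.*

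Proof: The first claim is Theorem 1 together with Proposition 1. For the second, use one clause of $Q$ for each of the finitely many shapes of a clause of $P$, for example
$$in(H)\leftarrow clause_{+-}(H,B,B'),in(B),\neg in(B').$$
The ground program is then a copy of $P$. □

In particular, over local databases, no program that shares with $P_{Trg}$ the property that all its supported models are stable can simulate SLP with constant-factor overhead.

We turn to arity. Let $Path_r$ be the following program for path systems (Cook 1974), where the barred variables are $r$-tuples.

- $acc(\bar X)\leftarrow source(\bar X)$
- $acc(\bar X)\leftarrow step(\bar X,\bar Y,\bar Z),acc(\bar Y),acc(\bar Z)$
- $A\leftarrow goal(\bar X),\neg acc(\bar X),\neg A$

It has arity $r$, and its input relations have arity at most $3r$.

**Theorem 2.** *For every $r\ge1$, on ordered databases,*
$$\mathrm{SuLP}_r\subsetneq\mathrm{SLP}_r\subsetneq\mathrm{SuLP}_{r+1}.$$
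*Both inclusions are realized by one-to-one correspondences of models. Moreover, even with arbitrary built-in relations:*

- *(a) no program of arity $r$ under the supported semantics decides whether $Path_r$ has a stable model;*
- *(b) no program of arity $r$ under the stable semantics decides whether $Path_{r+1}$ has a supported model.*

Proof: The first inclusion is standard. Replace each positive intensional body atom $p(\bar X)$ by $\neg p'(\bar X)$, and add $p'(\bar X)\leftarrow\neg p(\bar X)$. The new ground program has no positive body atoms, so its stable and supported models coincide. They are the supported models of the old program, extended by the complements $p'$.

For the second inclusion, let $Q$ have arity $r$. It has at most $n^h$ ground intensional atoms, for a constant $h$. So the levels of Lemma 1 can be written with $h$ digits in base $n$. Guess each intensional predicate $p$, together with relations $digit_{p,i}(\bar X,Y)$ for $1\le i\le h$. Constrain each of these relations to be the graph of a function of $\bar X$, with value 0 when $p(\bar X)$ is false. Totality is checked by a defined predicate of arity at most $r$.

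For $h$-digit numbers, the conditions $u<v$, $u+1<v$ and $v>0$ are quantifier-free in the digits and the built-in relations. Write them in disjunctive normal form. Then (L1) is expressed by clauses defining a predicate $ok_p(\bar X)$, followed by the constraint $A\leftarrow p(\bar X),\neg ok_p(\bar X),\neg A$. Condition (L2) and the requirement of being a model are expressed directly by constraints. The arity is at most $r+1$, and Lemma 1 gives a one-to-one correspondence.

For (a) and (b), suppose that $Q$ is a program of the excluded kind. Let $k$ exceed the number of extensional literals in every clause of $Q$. We shall construct databases $D_x$ on $n$ points in which the truth of each ground extensional atom depends on at most one $g_i$. Then each ground instance of a clause of $Q$ is unaffected by some $x_j$. So the family $R(x)=gr(Q,D_x)$ is covered, whatever the built-in relations are. It has at most $K=O(n^r)$ atoms. We take $n$ sufficiently large.

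(a) Take $t=2^{4k+3}$ and $m=\lfloor n^r/2^{5k+3}\rfloor$. Name the atoms $a_{i,v}$ by distinct $r$-tuples. Let $D_x$ describe (H1)–(H3), writing a clause $a\leftarrow b$ as $step(a,b,b)$, and let $a_{0,m-1}$ be the only goal. By Lemma 2, $Path_r$ has a stable model over $D_x$ exactly when $\pi(x)=1$. Lemma 5(a) gives $K=\Omega(n^r\log n)$, a contradiction.

(b) Take $m=\lfloor\sqrt n\rfloor$ and $t=\lfloor n^r/2^k\rfloor$. Then $(\ell+1)m^2\le n^{r+1}$, so we can name atoms $b_{i,u,v}$, for $0\le i\le\ell$ and $0\le u,v<m$, by distinct $(r+1)$-tuples. Let $D_x$ have the sources $b_{0,u,u}$, the steps $b_{i,u,vg_i}\leftarrow b_{i-1,u,v}$, and the goals $b_{\ell,u,u}$.

The steps are acyclic. So the first two clauses of $Path_{r+1}$ have a unique supported model, in which $b_{i,u,v}$ is accepted exactly when $ug_1\cdots g_i=v$. Thus $Path_{r+1}$ has a supported model over $D_x$ exactly when $\pi(x)=1$. Lemma 5(b) gives $K\log K=\Omega(n^{r+1/2}\log n)$, again a contradiction. □

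We close with the limits of these results. Locality cannot simply be dropped from Theorem 1, since an unrestricted translation could decide whether $P$ has a stable model and output one of two fixed programs. For the same reason, the theorem does not apply to grounders that evaluate recursive definitions themselves.

The clauses (H3) have two positive body atoms, and we do not know whether the bound holds for plain reachability. For the closely related problem of whether two matchings form a Hamiltonian cycle, Raz and Spieker (1995) proved a nondeterministic two-party bound of $\Omega(n\log\log n)$. Finally, Theorem 2(a) with $r=1$ concerns only the part of monadic NP defined by supported models. It does not settle whether path systems, or connectivity, lie outside all of monadic NP with arbitrary built-in relations (see Fagin et al. 1995).

## References

Ajtai, M. 1983. $\Sigma^1_1$-formulae on finite structures. *Annals of Pure and Applied Logic* 24, 1–48.

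Asuncion, V., Lin, F., Zhang, Y. and Zhou, Y. 2012. Ordered completion for first-order logic programs on finite structures. *Artificial Intelligence* 177–179, 1–24.

Babai, L., Nisan, N. and Szegedy, M. 1992. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *Journal of Computer and System Sciences* 45, 204–232.

Ben-Eliyahu, R. and Dechter, R. 1994. Propositional semantics for disjunctive logic programs. *Annals of Mathematics and Artificial Intelligence* 12, 53–87.

Cook, S. 1974. An observation on time-storage trade off. *Journal of Computer and System Sciences* 9, 308–316.

Derksen, H., Lee, C. H. and Viola, E. 2024. Boosting uniformity in quasirandom groups: fast and simple. arXiv:2409.06932.

Fages, F. 1994. Consistency of Clark's completion and existence of stable models. *Methods of Logic in Computer Science* 1, 51–60.

Fagin, R., Stockmeyer, L. and Vardi, M. 1995. On monadic NP vs. monadic co-NP. *Information and Computation* 120, 78–92.

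Göös, M. and Suomela, J. 2016. Locally checkable proofs in distributed computing. *Theory of Computing* 12, article 19.

Gowers, W. T. and Viola, E. 2019. Interleaved group products. *SIAM Journal on Computing* 48, 554–580.

Håstad, J. and Goldmann, M. 1991. On the power of small-depth threshold circuits. *Computational Complexity* 1, 113–129.

Hecher, M. 2022. Treewidth-aware reductions of normal ASP to SAT: is normal ASP harder than SAT after all? *Artificial Intelligence* 304. arXiv:2210.03553.

Janhunen, T. 2006. Some (in)translatability results for normal logic programs and propositional theories. *Journal of Applied Non-Classical Logics* 16, 35–86.

Lifschitz, V. and Razborov, A. 2006. Why are there so many loop formulas? *ACM Transactions on Computational Logic* 7, 261–268.

Marek, V. W. and Remmel, J. B. 2003. On the expressibility of stable logic programming. *Theory and Practice of Logic Programming* 3. arXiv:cs/0312053.

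Niemelä, I. 1999. Logic programs with stable model semantics as a constraint programming paradigm. *Annals of Mathematics and Artificial Intelligence* 25, 241–273.

Raz, R. and Spieker, B. 1995. On the "log rank"-conjecture in communication complexity. *Combinatorica* 15, 567–588.

Schwentick, T. 1996. On winning Ehrenfeucht games and monadic NP. *Annals of Pure and Applied Logic* 79, 61–92.

Serre, J.-P. 1977. *Linear Representations of Finite Groups*. Springer.

Viola, E. and Wigderson, A. 2008. Norms, XOR lemmas, and lower bounds for polynomials and protocols. *Theory of Computing* 4, 137–168.

Zhang, H. and Zhang, Y. 2017. Expressiveness of logic programs under the general stable model semantics. *ACM Transactions on Computational Logic* 18. arXiv:1412.0773.
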